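# The Range of Graph Convolutional Kernel Networks: A Trichotomy in Path Length and Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which vectors a graph convolutional kernel network can output. For paths of length at most $k$ and graphs of degree at most $\Delta$, the answer depends on $\tau=(k-2)(\Delta-2)$, the number that separates the Platonic solids from the Euclidean and hyperbolic tilings. If $\tau<4$, the closure of the set of mean-pooled embeddings is a polytope at every depth, spanned by graphs of computably bounded size. If $\tau=4$, this set can be approximated to any precision, but it need not be semialgebraic, and exact linear optimization over it is undecidable. If $\tau>4$, no algorithm approximates the largest score of a linear classifier, even for the single-layer path kernel. Networks that use walks always fall in the first case.

## 1. Introduction

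Graph convolutional kernel networks (GCKNs) were introduced by Chen, Jacob and Mairal (2020). Each layer describes a node by pooling features of the paths that leave it, and a linear classifier acts on the pooled output of the last layer. The cost of a layer depends on two numbers, the path length $k$ and the maximum degree $\Delta$. Later work on walk and path models has mostly studied which graphs they distinguish (Kriege, 2022; Michel et al., 2023; Graziani et al., 2024).

In this paper, we study the image of the embedding. Chen et al. interpret a prediction by searching for a small part of a given graph that preserves it. To interpret the model as a whole, one would like to know how large its score can be over all graphs, and whether a small graph comes close to that value. Both questions concern the set of vectors that are embeddings of graphs.

We show that the same two numbers decide the nature of this set, through $\tau=(k-2)(\Delta-2)$.

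| | Pairs $(k,\Delta)$ | Maximizing a linear score |
|---|---|---|
| $\tau<4$ | $k=2$ or $\Delta=2$, and $(3,3),(3,4),(4,3),(3,5),(5,3)$ | exactly solvable |
| $\tau=4$ | $(3,6),(4,4),(6,3)$ | approximable, but undecidable exactly |
| $\tau>4$ | all others | not approximable |

For surfaces, this threshold comes from Euler's formula. Our inputs are arbitrary graphs, whose short cycles may overlap in any way. The main step is therefore a structure theorem that needs no embedding in a surface: when $\tau<4$, a graph whose cycles are generated by cycles of length at most $k$ has cuts of bounded size everywhere.

**Notation.** We fix $k,\Delta\ge2$. Input graphs are finite, simple, nonempty and possibly disconnected. They have degree at most $\Delta$ and node labels in a finite set $\Sigma$. Their covers may be infinite. A cycle is *short* if its length is at most $k$. The ball $B(x,r)$ is viewed as an induced subgraph and has at most $\Delta^{r+1}$ nodes. We write $\delta A$ for the set of edges leaving a set $A$ of nodes. A *bond* is a finite nonempty set $\delta A$ such that $A$ and its complement are both connected.

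## 2. Related Work on Pre-Images and Local Statistics

**Pre-images and verification.** Akutsu et al. (2012) study the inference of a graph from its labelled path counts, giving polynomial algorithms for restricted trees and NP-hardness results. Exact counts fix the number of nodes, so their problem is finite. Mean pooling removes this bound on the size. Schönherr et al. (2026) show that emptiness is undecidable for a different model, deep homomorphism networks with sum aggregation, under any degree bound of at least five.

**Neighbourhood statistics.** Realizing prescribed neighbourhoods is undecidable, both exactly (Bulitko, 1973) and in the limit (Csóka, 2012). Building on the refutation of the Aldous–Lyons conjecture (Bowen et al., 2024, 2025), Lyons, Terlov and Vidnyánszky (2025) show that no computable function of the radius and the error bounds the size of a graph with approximately prescribed statistics. These results let the radius vary. Positive results are known when neighbourhoods contain no cycles (Esselstein and Winkler, 2010; Fichtenberger et al., 2015). We locate the boundary between these situations for labelled graphs, and show that exact and approximate problems have different boundaries.

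**Tools from earlier work.** We use local covers as in Diestel et al. (2022), and the connectivity of bonds due to Babson and Benjamini (1999) and Timár (2007). Finiteness under positive combinatorial curvature is known for graphs on surfaces (DeVos and Mohar, 2007). Pushing a minimal cut in both directions imitates the second variation argument of Schoen and Yau (1979). Building a tree from finitely many nested families of cuts follows an idea used for Borel graphs by Chen, Poulin, Tao and Tserunyan (2023). Gluing local types according to balance equations goes back at least to Leighton (1982). Our negative results are reductions from theorems recalled in Appendix A.

## 3. The Range of a Graph Convolutional Kernel Network

We first isolate the property of GCKNs that the proofs use. A label-preserving covering map $\pi:G'\to G$ is *faithful* if every closed walk of length at most $k$ lifts to closed walks.

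**Definition 1 (Local feature map).** A *$k$-local feature map of radius $\ell$* assigns a vector $\psi(G,u)\in\mathbb R^q$ to each node. This vector depends only on the rooted labelled ball $B(u,\ell)$, and $\psi(G',u')=\psi(G,\pi(u'))$ for every faithful cover. The associated embedding is
$$\Psi(G)=\frac1{|V(G)|}\sum_{u\in V(G)}\psi(G,u).$$
Its *range* is the closure of $\{\Psi(G)\}$ over all input graphs.

The range is compact. Taking disjoint unions shows that it is convex.

### 3.1. GCKNs as Local Feature Maps

A GCKN starts from the labels and computes
$$\psi_j(u)=\sum_{p\in\mathcal P_{k_j}(G,u)}\psi_j^{\rm path}\big(\psi_{j-1}(p)\big),$$
where $\mathcal P_i(G,u)$ is the set of paths of length $i$ from $u$. Under a faithful cover, a walk of length at most $k$ repeats a node if and only if its image does. Paths of these lengths from $u'$ and from $\pi(u')$ therefore correspond bijectively. By induction, a GCKN with all $k_j\le k$ is $k$-local of radius $\sum_j k_j$. This holds for any kernels and filters, for mean or max pooling inside the layers, and for concatenations of several lengths or layers.

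**Walks.** Every cover preserves walks. A GCKN that uses walks is thus $2$-local, whatever their length.

**The path kernel.** Let $\Phi_k(G)$ be the vector of numbers of paths of length at most $k$ with each label sequence, divided by $|V(G)|$. This is the mean-pooled feature vector of the classical path kernel. The Gaussian relaxation of Chen et al. changes it by an injective linear map, since Gaussians with distinct centres are linearly independent.

### 3.2. The Trichotomy

**Theorem 1.** Let $\tau=(k-2)(\Delta-2)$.

**(a)** If $\tau<4$, there is a number $n_0$, computable from $\ell$ and $|\Sigma|$, such that the range of every $k$-local feature map of radius $\ell$ is the convex hull of the embeddings of graphs with at most $n_0$ nodes.

**(b)** If $\tau=4$, there is a number $n_0$, computable from $\ell$, $|\Sigma|$ and a rational $\varepsilon>0$, with the following property. For every $G$ there is a graph $G'$ with at most $n_0$ nodes such that $\|\Psi(G)-\Psi(G')\|\le\varepsilon\max\|\psi\|$ for all such feature maps. However, the range of $\Phi_k$ is not semialgebraic for some $\Sigma$. Given $\Sigma$ and an integer vector $w$, it is undecidable whether $\sup_G\langle w,\Phi_k(G)\rangle\ge0$.

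**(c)** If $\tau>4$, no algorithm, given $\Sigma$ and an integer vector $w$, computes $\sup_G\langle w,\Phi_k(G)\rangle$ to within additive error $1$. In particular, no computable bound as in (b) exists.

The positive statements hold at every depth, and the negative statements need only one layer.

### 3.3. The Structure Behind the Threshold

Attach a disc to every short cycle of a connected graph $G$. The *local cover* $Y$ of $G$ is the 1-skeleton of the universal cover of this complex. It is a faithful cover. It is also *$k$-generated*, meaning that every cycle is a sum modulo 2 of short cycles.

Call a connected graph *$N$-thin* if, for all nodes $x,y$ and all integers $0\le r<d(x,y)$, some bond with at most $N$ edges separates $B(x,r)$ from $B(y,d(x,y)-1-r)$.

**Theorem 2.** Let $Y$ be a connected $k$-generated graph of degree at most $\Delta$.

1. If $\tau<4$, then $Y$ is $N$-thin for an absolute constant $N$.
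2. If $\tau=4$ and every node is within distance $R$ of a node of degree less than $\Delta$, then $Y$ is $N$-thin for some $N$ computable from $R$.

The triangular, square and hexagonal lattices show that the extra hypothesis in the second part is needed.

A thin local cover can be routed along a tree, cut into finitely many kinds of pieces, and reassembled into small graphs. This gives Theorem 1(a). When $\tau=4$, deleting a small fraction of the edges brings us under the second part of Theorem 2. When $\tau>4$, there is enough degree for three sheets of short cycles to meet along a line, which lets us encode arbitrary group presentations.

## 4. Model Interpretation

**Extremal inputs and pre-images.** When $\tau<4$, every linear score is maximized by a connected graph with at most $n_0$ nodes. If the features are rational, every rational point of the range is the embedding of a disjoint union of such graphs, which linear programming finds. For graphs of degree at most four, these conclusions hold with paths of length three at any depth. Length four allows only approximation, and length five does not allow even that.

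**Neighbourhood statistics.** The same proofs give a sharp threshold for the labelled, fixed-radius form of the problem studied by Lyons et al. (2025).

**Corollary 1.** Fix $r\ge1$ and $\Delta\ge3$. Consider the number of nodes needed to reproduce, to within $\varepsilon$ in total variation, the distribution of labelled $r$-balls of an arbitrary graph. This number has a bound computable from $|\Sigma|$ and $\varepsilon$ if and only if $r=1$ and $\Delta\le6$, or $r=2$ and $\Delta=3$.

**Limitations.** Our bounds on $n_0$ are far too large for enumeration in practice. The algorithmic impossibility results take the label set as part of the input. They make no claim about a fixed alphabet such as the chemical elements.

## References

- Akutsu, T., Fukagawa, D., Jansson, J., Sadakane, K. Inferring a graph from path frequency. *Discrete Appl. Math.* 160, 2012.
- Antolín, Y. On Cayley graphs of virtually free groups. *Groups Complex. Cryptol.* 3, 2011.
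- Babson, E., Benjamini, I. Cut sets and normed cohomology with applications to percolation. *Proc. AMS* 127, 1999.
- Berger, R. The undecidability of the domino problem. *Mem. AMS* 66, 1966.
- Bowen, L., Chapman, M., Lubotzky, A., Vidick, T. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110, 2024.
- Bowen, L., Chapman, M., Vidick, T. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173, 2025.
- Bulitko, V. K. On graphs with given environments of vertices. *Proc. Steklov Inst. Math.* 133, 1973.
- Chen, D., Jacob, L., Mairal, J. Convolutional kernel networks for graph-structured data. *ICML*, 2020.
- Chen, R., Poulin, A., Tao, R., Tserunyan, A. Tree-like graphings, wallings, and median graphings of equivalence relations. Preprint, 2023.
- Csóka, E. An undecidability result on limits of sparse graphs. *Electron. J. Combin.* 19(2), 2012.
- DeVos, M., Mohar, B. An analogue of the Descartes–Euler formula for infinite graphs and Higuchi's conjecture. *Trans. AMS* 359, 2007.
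- Diestel, R., Jacobs, R., Knappe, P., Kurkofka, J. Canonical graph decompositions via coverings. Preprint, 2022.
- Esselstein, R., Winkler, P. Building graphs from colored trees. *Electron. J. Combin.* 17, 2010.
- Fichtenberger, H., Peng, P., Sohler, C. On constant-size graphs that preserve the local structure of high-girth graphs. *RANDOM*, 2015.
- Graziani, C., et al. The expressive power of path-based graph neural networks. *ICML*, 2024.
- Kriege, N. Weisfeiler and Leman go walking: Random walk kernels revisited. *NeurIPS*, 2022.
- Leighton, F. T. Finite common coverings of graphs. *J. Combin. Theory B* 33, 1982.
- Lyons, C., Terlov, G., Vidnyánszky, Z. The ineffectiveness of the regularity lemma for bounded degree graphs. arXiv:2505.06215, 2025.
- Manning, J. F. Geometry of pseudocharacters. *Geom. Topol.* 9, 2005.
- Michel, G., Nikolentzos, G., Lutzeyer, J., Vazirgiannis, M. Path neural networks: Expressive and accurate graph neural networks. *ICML*, 2023.
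- Schoen, R., Yau, S.-T. On the structure of manifolds with positive scalar curvature. *Manuscripta Math.* 28, 1979.
- Schönherr, M., et al. Expressive power of deep homomorphism networks over relational databases. arXiv:2605.22852, 2026.
- Timár, Á. Cutsets in infinite graphs. *Combin. Probab. Comput.* 16, 2007.
- Wang, Z., Navascués, M. Two dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems. *Proc. R. Soc. A* 474, 2018.

# Appendix

Appendix A states the external results that we use. Appendix B proves Theorem 2, and Appendix C turns thin covers into small graphs. Appendix D contains the encodings for the negative results. Appendix E completes the proofs of Theorem 1 and Corollary 1.

## A. Useful Results

**Fact 1 (Manning, 2005; Antolín, 2011).** Suppose that, for some $D$, any two nodes of a connected graph are joined by a geodesic whose midpoint is within distance $D$ of every path between them. Then the graph is quasi-isometric to a tree. A finitely generated group quasi-isometric to a tree is virtually free, and hence residually finite.

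**Fact 2 (Berger, 1966).** It is undecidable whether a finite set of Wang tiles can tile the plane.

**Fact 3 (Wang and Navascués, 2018).** Let $\mathcal M_d$ be the set of pairs of horizontal and vertical nearest-neighbour marginals of translation-invariant probability measures on $\{1,\dots,d\}^{\mathbb Z^2}$. For $d\ge2947$, the set $\mathcal M_d$ is not semialgebraic.

**Fact 4 (Bowen et al., 2024, 2025).** Let $F$ be a finitely generated free group, $K\subset F$ a finite set, and $f:2^K\to[0,1]\cap\mathbb Q$. Define
$$\operatorname{val}(f)=\sup_X\frac1{|X|}\sum_{x\in X}f(\{\omega\in K:x\omega=x\}),$$
where $X$ ranges over finite nonempty $F$-sets. No algorithm, given $F,K,f$ and a rational $\varepsilon>0$, computes $\operatorname{val}(f)$ to within $\varepsilon$. (A subgroup test gives such an $f$ by averaging its challenges, and $\operatorname{val}(f)$ is its sofic value.)

## B. Proof of Theorem 2

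### B.1. Useful results about bonds

**Lemma 1.** In a connected $k$-generated graph, the edges of a bond can be ordered $e_1,\dots,e_c$ so that each $e_i$ with $i>1$ shares a short cycle with an earlier edge.

*Proof.* This is Timár's argument. Otherwise the bond splits into nonempty parts $C_1,C_2$ such that no short cycle meets both. Every short cycle then meets $C_1$ in an even number of edges, and hence so does every cycle. Since both sides of the bond are connected, some cycle uses exactly one edge of $C_1$ and one of $C_2$. This is a contradiction. ∎

If $k=2$, then $Y$ is a tree. If $\Delta=2$, it is a path, possibly infinite, or a cycle. In both cases $N=2$ suffices. In the other cases with $\tau<4$, we may increase $k$ or $\Delta$ until $\tau=3$. For the rest of Appendix B, we therefore assume that $(k,\Delta)$ is one of $(3,5),(5,3),(3,6),(4,4),(6,3)$.

Put $h=2$ if $\Delta=3$, and $h=1$ otherwise. The *carrier* $W$ of a bond is the set of nodes within distance $h-1$ of an end of one of its edges.

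**Lemma 2.** The carrier of a bond with $c$ edges satisfies
$$|\delta W|+\sum_{v\in W}(\Delta-\deg v)\le\theta c+10,$$
where $\theta=3/2$ if $\tau=3$ and $\theta=2$ if $\tau=4$.

*Proof.* For a subgraph $H$, put $\beta(H)=\Delta|V(H)|-2|E(H)|$. If $V(H)=W$, the left side is at most $\beta(H)$. Adding an edge with an end in $H$ increases $\beta$ by at most $\Delta-2$. An *ear* is a path of new edges whose ends are in $H$ and whose $j\ge0$ inner nodes are new. Adding it changes $\beta$ by $(\Delta-2)j-2$.

We build $H$ in the order of Lemma 1. After step $i$, its nodes are those within distance $h-1$ of an end of $e_1,\dots,e_i$. It contains these edges and, if $\Delta=3$, all edges meeting them. After step 1 we have $\beta\le10$. At step $i>1$, let $Z$ be a short cycle containing $e_i$ and an earlier edge $e$. We bound the increase in $\beta$.

*Case $k=3$.* Add $Z$. There is at most one new node, and it comes with two edges. The cost is at most $\Delta-4\le\theta$.

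*Case $(4,4)$.* If $e_i$ has an end in $H$, adding it costs at most 2. Otherwise $e_i$ is opposite to $e$ on a 4-cycle, and the ear through $e_i$ costs 2.

*Case $(6,3)$.* If $e_i$ meets $e$, add the at most two missing edges at its other end, at a cost of at most 2. Otherwise, $H$ contains four consecutive nodes of $Z$, and the remaining nodes of $Z$ are within distance 1 of an end of $e_i$. Adding $Z$ adds ears with $j\le2$, at a cost of at most 0. Each end of $e_i$ then lacks at most one edge, so the total cost is at most 2.

*Case $(5,3)$.* Every node of $Z$ is within distance 1 of an end of $e$ or $e_i$. Add $Z$, and then the at most two missing edges at the ends of $e_i$. If $Z\not\subseteq H$, its ears have $j\le1$, and the step costs at most $-1+2=1$. If $Z\subseteq H$, the step costs at most 2, and at most 1 when $e_i$ meets an earlier edge of the bond.

Consequently, at a step of cost 2, the edge $e_i$ is already in $H$ but meets none of $e_1,\dots,e_{i-1}$. It was introduced as part of the cycle of an earlier step, and that step cost at most 1. Each step introduces at most one such edge, because a cycle of length at most five has at most one edge disjoint from two given edges. The average cost is therefore at most $3/2$. ∎

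### B.2. Pushing a minimal cut

Fix $x,y$ at distance $d$. An *$r$-cut* is a set $A$ with finite boundary that contains $B(x,r)$ and avoids $B(y,d-1-r)$. Its *size* is $|\delta A|$. It is *tight* if $A$ and its complement are connected.

Any $r$-cut can be tightened. Keep only the component of $A$ containing $x$, and then add all components of the complement except the one containing $y$. The result is a tight $r$-cut whose boundary is contained in $\delta A$.

Let $A$ be a tight $r$-cut of size $c$ with carrier $W$, where $h\le r\le d-1-h$. The set $A\cup W$ is exactly the $h$-neighbourhood of $A$, so it is an $(r+h)$-cut. Symmetrically, $A\setminus W$ is an $(r-h)$-cut. Their boundaries partition $\delta W$. Tighten these two sets to obtain the *children* of $A$, of sizes $c^+$ and $c^-$.

Call a node of $W$ *wasted* if it has degree less than $\Delta$, or if it meets an edge of $\delta W$ that belongs to the boundary of neither child. If $b$ nodes are wasted, Lemma 2 gives
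$$c^++c^-+b\le\theta c+10.\tag{1}$$

Starting from $A$, repeatedly pass to a uniformly random child. Let $c_t$ and $b_t$ be the size and the number of wasted nodes after $t$ steps. We claim that there are $t_0\ge1$ and $\eta>0$, computable from $R$, such that
$$\mathbb E\,c_{t_0}\le(1-\eta)c+5t_0,\tag{2}$$
provided that $ht_0\le r\le d-1-ht_0$. For $\tau=3$, this follows from (1) with $t_0=1$ and $\eta=1/4$.

For $\tau=4$, take $t_0=R+1$. From any node of $W$, follow a path of length at most $R$ to a node of degree less than $\Delta$. Along the way, keep a descendant of $A$ whose carrier contains the current node, starting with $A$ itself. Suppose that the next edge leaves this carrier. Either the current node is wasted, and we stop, or the edge lies in the boundary of a child, and we pass to that child. If we reach the last node, it is wasted.

Thus every node of $W$ is within distance $R$ of a node wasted by a descendant of generation at most $R$. At most $\Delta^{R+2}$ edges have an end within distance $R$ of a given node, so there are at least $c\Delta^{-R-2}$ such wasted nodes. Each of these descendants is visited with probability at least $2^{-R}$. Hence
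$$\sum_{t\le R}\mathbb E\,b_t\ge2^{-R}\Delta^{-R-2}c.$$
By (1), $\mathbb E\,c_{t+1}\le\mathbb E\,c_t+5-\frac12\mathbb E\,b_t$. Summing over $t\le R$ gives (2) with $\eta=2^{-R-1}\Delta^{-R-2}$.

*Proof of Theorem 2.* Choose an even $n$ such that $(1-\eta)^n\le1/(2(nt_0+1))$, and put $t=nt_0$. If $r<ht$ or $d-1-r<ht$, the smaller of the two balls gives an $r$-cut of size at most $\Delta^{ht+1}$, which we tighten.

Otherwise, start the process from a tight $r$-cut of minimum size $c$. Iterating (2) gives
$$\mathbb E\,c_t\le\frac{c}{2(t+1)}+\frac{5t_0}{\eta}.$$
The index of the cut performs a simple random walk with steps $\pm h$. Since $t$ is even, it returns to $r$ at time $t$ with probability at least $1/(t+1)$. On this event $c_t\ge c$ by minimality. Hence $\mathbb E\,c_t\ge c/(t+1)$, and $c\le10t_0(t+1)/\eta$. ∎

## C. From Thin Covers to Small Graphs

Let $G$ be a finite connected graph whose local cover $Y$ is $N$-thin. The deck group $\Gamma$ acts freely on $Y$ with quotient $G$.

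**Lemma 3.** There is a number $L\ge2$, computable from $N$, with the following property. For every $\rho$, some finite-index subgroup $\Gamma'\le\Gamma$ acts with finitely many orbits on a tree $S$ of degree at most $L$, such that:

1. $V(Y)$ embeds equivariantly in $V(S)$, and adjacent nodes of $Y$ are at distance at most $L$ in $S$;
2. every nontrivial element of $\Gamma'$ moves every node of $S$ by more than $2\rho+2$.

*Proof.* By Lemma 1, the ends of a bond with at most $N$ edges are within distance $D=kN$ of each other. Call these bonds *small*.

*Large displacement.* A geodesic from $x$ to $y$ crosses the boundary of any $r$-cut at its $(r+1)$-st edge, and every other path from $x$ to $y$ crosses that boundary too. Thinness therefore gives the hypothesis of Fact 1. The group $\Gamma$ is finitely generated and quasi-isometric to $Y$, so it is residually finite.

Suppose that such a group acts on a connected locally finite graph with finite stabilizers and finitely many orbits. The elements that move some node by at most a given distance lie in finitely many conjugacy classes. A finite-index normal subgroup avoids all the nontrivial ones. We may thus choose $\Gamma'$ so that its nontrivial elements move every node of $Y$ by more than $2D$.

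*Trees of bonds.* A small bond is now at distance more than $D$ from each of its translates by nontrivial elements. It is within distance $D$ of fewer than $m$ other small bonds, for a computable $m$. Colour the orbits of small bonds greedily with $m$ colours, so that distinct bonds of one colour are more than $D$ apart.

For colour $i$, let $f_i(y)$ be the class of nodes that no bond of colour $i$ separates from $y$. The ends of a bond of this colour lie in a ball that meets no other bond of this colour. Hence all its edges join the same two classes. The classes, with one edge for each bond, form a connected graph $T_i$ in which every edge is a bridge. So $T_i$ is a tree.

*Combining the trees.* Choose an end $y_C$ of each small bond $C$, equivariantly. Define a graph $T$ on $\prod_iV(T_i)$ as follows. Two tuples are adjacent if they differ in a single coordinate $i$, their values there are the ends of an edge $C$ of $T_i$, and each coordinate $j>i$ equals $f_j(y_C)$. By induction on $m$, the graph $T$ is a tree. Indeed, the fibres over $T_1$ are trees, and exactly one edge lies over each edge of $T_1$.

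Put $f=(f_1,\dots,f_m)$ and $Q(y,r)=\prod_if_i(B(y,r))$. We need two properties.

- *The $T$-geodesic between two points of $Q(y,r)$ lies in $Q(y,r+mD)$.* Its projection to $T_1$ lies in the subtree $f_1(B(y,r))$. Every bond $C$ crossed by this projection has an edge in $B(y,r)$, so $y_C\in B(y,r+D)$. The pieces of the geodesic inside the fibres thus have their ends in $Q(y,r+D)$. Induction on $m$ applies to these pieces.
- *If $d(x,y)>2r$, then $Q(x,r)\cap Q(y,r)=\emptyset$.* By thinness, a small bond separates the two balls. In particular, $f$ is injective.

Let $S$ consist of $f(V(Y))$ and the geodesics from $f(y)$ to $f(y')$ for all edges $yy'$ of $Y$. Put $r_0=1+mD$. Each geodesic lies in $Q(y,r_0)$, so its length is at most $\Delta^{m(r_0+1)}$. Each node of $S$ lies in $Q(y,r_0)$ for at least one and at most $\Delta^{2r_0+1}$ nodes $y$. Its stabilizer is therefore finite, and its degree is at most $2\Delta^{2r_0+2}$. There are finitely many orbits because $Y/\Gamma'$ is finite. This gives $L$ and property 1. Shrinking $\Gamma'$ as above gives property 2. ∎

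**Proposition 1.** There is a number $n_1$, computable from $N$, $\ell$ and $|\Sigma|$, such that $\Psi(G)$ is a convex combination of embeddings of graphs with at most $n_1$ nodes. The same combination works for all $k$-local feature maps of radius $\ell$.

*Proof.* Apply Lemma 3 with $\rho=(\ell+2)L$, and regard $V(Y)$ as a subset of $V(S)$. Colour $S$ invariantly with at most $L^{2\rho+3}$ colours, so that distinct nodes within distance $2\rho+2$ have distinct colours.

The *type* of a node $s$ records the rooted tree $B_S(s,\rho)$ and the labelled subgraph of $Y$ induced on it, with all nodes named by their colours. The number of types is computably bounded. For a neighbour $s'$ of $s$, the *port* from $s$ to $s'$ records the same data on $B_S(s,\rho-1)\cup B_S(s',\rho-1)$, together with the ordered pair of roots. A type determines its ports. Exchanging the roots gives the *opposite* port.

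A vector $z\ge0$ of multiplicities of the types occurring in $S$ is *balanced* if every port occurs as often as its opposite. The nodes of $S/\Gamma'$ give a balanced vector $z^*$. The balance equations have coefficients in $\{0,\pm1\}$. By Cramer's rule, $z^*$ is a nonnegative combination of balanced integer vectors of computably bounded size.

Given such an integer vector $z$, take the prescribed number of nodes of each type and match every port with an opposite one. This gives a finite graph $S'$. Let $u'\in S'$ have the type of $u\in S$. Following colours from $u'$ defines a colour-preserving homomorphism $\phi:B_S(u,\rho)\to S'$. It is injective because the colours in this ball are distinct. Since matched ports agree, induction on $i=d_S(u,v)$ shows that the types of $v$ and $\phi(v)$ agree up to radius $\rho-i$.

Define $G'$ on the nodes $u'$ for which $u\in V(Y)$. Give $u'$ the label of $u$, and join it to $\phi(v)$ for every neighbour $v$ of $u$ in $Y$. This rule uses only the type of $u'$ up to radius $L$. Hence, whenever $v\in V(Y)$ and $d_S(u,v)\le\rho-L$, the neighbours of $\phi(v)$ are exactly the images of the neighbours of $v$ in $Y$. It follows that adjacency is symmetric, that $G'$ has degree at most $\Delta$, and that $\phi$ identifies $B_Y(u,\ell)$ with $B_{G'}(u',\ell)$. Thus $\psi(G',u')=\psi(Y,u)$.

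Consequently, $|V(G')|$ and $\sum_{u'}\psi(G',u')$ are linear functions of $z$. Since $Y\to G$ is faithful, their values at $z^*$ are $[\Gamma:\Gamma']$ times the corresponding values for $G$. Decomposing $z^*$ and normalizing proves the claim, after discarding any empty graphs. ∎

## D. Encoding Complexes by Path Counts

### D.1. Local rules

Assume $k\ge3$. Let $G_0$ be a finite connected simple graph of degree at most $\Delta$, with a base node $o$. Choose some of its short cycles as *faces*, and let $X_0$ be the resulting 2-complex. Each label will consist of a node $b$ of $G_0$ and finitely many registers with finitely many values. A node with this label *lies over* $b$. We impose three kinds of rules on an input graph.

- **(R1)** A node over $b$ has exactly one neighbour over each neighbour of $b$, and no other neighbours.
- **(R2)** Specified ordered pairs of labels do not occur on adjacent nodes.
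- **(R3)** For specified short cycles $Z$ of $G_0$, read as closed walks from $b$, the label of a node $u$ over $b$ prescribes whether some closed walk from $u$ lies over $Z$. For every face through $b$, it prescribes that one does.

A *defect* is a node where a rule fails. Away from defects, walks of $G_0$ lift uniquely, and homotopies across faces preserve the endpoints of lifts.

Rule (R2) lets a node *read* a register $\xi$ along a walk $q$ of length $n$ in $G_0$. Add registers $\xi_0,\dots,\xi_{n-1}$, put $\xi_n=\xi$, and require $\xi_{i-1}(u)=\xi_i(u')$ whenever $uu'$ lies over the $i$-th step of $q$. Away from defects, $\xi_0(u)$ is then the value of $\xi$ at the end of the lift of $q$ from $u$. On a cover of $X_0$, these extra registers can always be filled in correctly.

**Lemma 4.** One can compute an integer linear combination $\operatorname{pen}(G)$ of counts of labelled paths of length at most $k$ that is at least the number of defects, and vanishes if there are none.

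*Proof.* Let $d_{b'}(u)$ be the number of neighbours of $u$ over $b'$, and let $b(u)$ be the node under $u$. Put
$$p_1=\sum_{u,b'}\big(d_{b'}(u)-\mathbf 1[b(u)b'\in E(G_0)]\big)^2.$$
This is linear in path counts, because $d_{b'}(u)(d_{b'}(u)-1)$ counts paths of length two with middle node $u$. Let $p_2$ count the ordered edges forbidden by (R2).

For a prescription $(u,Z)$ in (R3), let $P$ be the number of paths from $u$ lying over $Z$. Let $p_3$ be the sum, over all prescriptions, of $P$ if a closed walk is required and of $1-P$ otherwise.

If (R1) holds throughout $B(u,k)$, exactly one walk from $u$ lies over $Z$, and only its two ends can coincide. The corresponding term of $p_3$ is then the indicator that the prescription fails. There are at most $\Delta^{k+1}p_1$ other nodes, and each of their terms is at least $-\Delta^k$. Hence $Mp_1+p_2+p_3$ works for a computable $M$. ∎

### D.2. Presentations above the threshold

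**Lemma 5.** Let $\tau>4$, let $F$ be free of finite rank $g\ge1$, and let $K\subset F$ be finite. One can construct $X_0$ as above, an isomorphism $\pi_1(X_0)\cong F$, and for each $\omega\in K$ a short cycle $Z_\omega$ freely homotopic to $\omega$.

*Proof.* By decreasing $k$ and $\Delta$, it suffices to treat $(4,5),(5,4),(7,3)$ and $(3,7)$.

*A polyhedron.* Take a closed oriented surface of genus $g$, with standard generators $a_i,b_i$, and identify the basis of $F$ with the $a_i$. Draw closed curves in general position representing every $b_i$ and every $\omega\in K$. Homotope them so that all complementary regions are discs. This can be done by pushing a finger along an essential arc of any region that is not a disc. The curves now form a connected 4-regular graph. Attach a disc along each curve.

Call the regions and the attached discs *pages*. Looking along an edge from a crossing, we see three sides of pages: the right region $\mathsf r$, the attached disc $\mathsf d$, and the left region $\mathsf l$. A crossing has four *region corners*, each joining an $\mathsf r$ side to an $\mathsf l$ side. It also has two *disc corners*, each joining two $\mathsf d$ sides.

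We will subdivide every page into short cycles, ending with a central cycle in its interior. Let $Z_\omega$ be the central cycle of the disc attached along $\omega$, and declare all other cells to be faces. A disc with its central cell removed retracts to its boundary. The fundamental group is therefore the surface group with the $b_i$ killed, which is $F$, and $Z_\omega$ represents $\omega$. It remains to carry out the subdivision within the degree bound.

*Slots and collars.* Put 60 inner nodes on each edge, or 61 if $\Delta=7$. This keeps the modifications at different corners apart. If $\Delta=3$, also split each crossing into two adjacent nodes, each retaining two consecutive edges. This does not change the homotopy type.

A *slot* is a unit of unused degree assigned to a side of a page. Slots may be discarded. A *gap* is the number of edges between consecutive slots on the boundary of the unfilled part of a page.

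Given gaps $j_1,\dots,j_m$, a *collar* draws a new cycle inside the page and joins the slots to it in order. It leaves $\alpha_i$ edges between consecutive attachment points, where $1\le j_i+\alpha_i\le k-2$. The new cells have length $j_i+\alpha_i+2\le k$. A new node receiving $t$ joining edges has $\Delta-2-t$ slots.

For $\Delta\le5$, deal the slots of the inner nodes of each edge in the order $\mathsf r,\mathsf d,\mathsf l,\dots,\mathsf r,\mathsf d,\mathsf l$. This order reads the same from the other end, where left and right are exchanged. In each case below, we first make the boundary regular, and then shrink it until it is short.

*Case $(4,5)$.* The gaps are 1 along edges and 2 at corners. A collar with $\alpha=2-j$ leaves a slot at every new node. Keep one slot per node. A collar with one $\alpha=0$ and all others equal to 1 then shortens the boundary by one and preserves this property.

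*Case $(5,4)$.* The gaps are 1 or 2, except for gaps of 3 at region corners. Use $\alpha=0$ at those corners and $\alpha=1$ elsewhere. The new gaps are 1 or 2, and a collar with all $\alpha=1$ makes them all 1. To shrink the boundary by two, repeat these two collars with a single $\alpha=0$ in the first.

*Case $(7,3)$.* The gaps are 3 along edges and 4 or 5 at corners. At a gap of 5, join its two slots to a new node. This creates a heptagon and turns the gaps $3,5,3$ into $4,4$. Now use collars with $\alpha=\min(2,5-j)$. A run of $t$ gaps equal to 4 produces one gap equal to $2+t$, and all other new gaps are 2. After three collars all gaps are 2. To remove one slot, use a collar with one $\alpha=1$ and all others equal to 2, followed by a collar with all $\alpha=2$. Stop at three slots, when the boundary is a hexagon.

*Case $(3,7)$.* Each inner node gives one slot to one side and two slots to each other side. The sides receiving one slot follow the order $\mathsf d,\mathsf l,\mathsf r,\dots,\mathsf d,\mathsf l,\mathsf r,\mathsf d$, which again reads the same from both ends. Each crossing gives one slot to each disc corner. Cut off each region corner by joining the two neighbours of the crossing, using one slot of each.

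Every boundary node now has one or two slots. Nodes with one slot are isolated, except for a run of three at each corner. Use collars with $\alpha=1-j$, keeping at most two slots per new node. A run of $t\ge0$ one-slot nodes between two-slot nodes produces one new node with $3-t$ slots.

After one collar, all nodes have two slots, except for isolated nodes with none. Cut these off by joining their neighbours, which leaves runs with $t=2$. After two more collars, every node has two slots. Discarding one slot and adding a collar now shortens the boundary by one and restores two slots everywhere. Stop at a triangle. ∎

## E. Proof of Theorem 1

### E.1. The case $\tau<4$

Apply Theorem 2 and Proposition 1 to each component of $G$. Every embedding then lies in the convex hull of the embeddings of graphs with at most $n_1$ nodes. This hull is closed, and it is contained in the range by convexity. ∎

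### E.2. The case $\tau=4$

**Approximation.** Let $R$ be even. Leave components with at most $R$ nodes unchanged. In every other component, choose a maximal set of nodes at pairwise distance greater than $R$, and delete one edge at each chosen node. The balls of radius $R/2$ around the chosen nodes are disjoint and have more than $R/2$ nodes each. We therefore delete at most $2|V(G)|/R$ edges. Each deletion affects at most $2\Delta^{\ell+1}$ balls of radius $\ell$, so $\Psi$ moves by at most $8\Delta^{\ell+1}R^{-1}\max\|\psi\|$.

In the modified components, every node is within distance $R$ of a node of degree less than $\Delta$. To see this, follow an old shortest path to a chosen node, stopping at the first deleted edge if there is one. This property passes to covers, so Theorem 2 and Proposition 1 apply.

For $R\ge16\Delta^{\ell+1}/\varepsilon$, the vector $\Psi(G)$ is thus within $\frac\varepsilon2\max\|\psi\|$ of a convex combination of embeddings from a computable finite list of graphs. Rounding the coefficients and taking a disjoint union gives $G'$.

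**Exact optimization.** Let $X_0$ be a torus quotient of the triangular, square or hexagonal tiling, large enough to be simple and to have cycles as face boundaries. Let $q_1,q_2$ be closed walks at $o$ generating $\pi_1(X_0)=\mathbb Z^2$. Each node over $o$ holds a symbol in $\{1,\dots,d\}$ and reads the symbols along $q_1$ and $q_2$.

Intersect the range of $\Phi_k$ with the hyperplane $\operatorname{pen}=0$. Map this set linearly to the frequencies of pairs (own symbol, symbol read along $q_j$) at nodes over $o$, multiplied by $|V(G_0)|$. We claim that the image is $\mathcal M_d$.

A point of the intersection is a limit of embeddings of graphs whose proportion of defects tends to zero. By (R1), the proportion of nodes over $o$ tends to $1/|V(G_0)|$. Away from defects, the lifts of $q_1$ and $q_2$ are commuting partial bijections of these nodes. For a random node over $o$, consider the symbols found along $q_1^iq_2^j$ for $(i,j)\in\mathbb Z^2$. Along a subsequence, their law converges on every finite box to a translation-invariant measure with the required marginals.

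Conversely, sample an $n\times n$ box from an invariant measure and repeat it periodically. This labels a finite cover of $X_0$ without defects. Its expected pair frequencies converge to the given marginals as $n\to\infty$. Convexity and compactness prove the claim.

Hyperplane sections and linear images of semialgebraic sets are semialgebraic. By Fact 3, the range is not semialgebraic for $d=2947$.

Finally, take Wang tiles as symbols, and let $\operatorname{mis}(G)$ count the mismatched pairs recorded at nodes over $o$. The tiles admit a tiling exactly when some invariant measure gives probability zero to mismatches; for the forward direction, average the translates of a tiling. Hence the supremum of $-(\operatorname{pen}(G)+\operatorname{mis}(G))/|V(G)|$ is zero if a tiling exists, and negative otherwise. Fact 2 applies. ∎

### E.3. The case $\tau>4$

Given $F,K,f$ as in Fact 4, take $X_0$ from Lemma 5. Choose closed walks $q_1,\dots,q_g$ at $o$ representing the basis of $F$. For each $\omega\in K$, find a walk $q_\omega$ from $o$ to $Z_\omega$, and a homotopy from $q_\omega Z_\omega q_\omega^{-1}$ to the word $\omega$ in the $q_i$. These exist and can be found by search.

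By (R3), each node over the end of $q_\omega$ holds a bit stating whether $Z_\omega$ closes there. Each node $u$ over $o$ reads these bits, which define a set $U(u)\subseteq K$.

Compute a radius $\rho$ large enough to contain the lifts from $u$ of all these walks and homotopies, and of a spanning tree of $G_0$. For an input graph $G$, let $X$ be the set of nodes over $o$. Define
$$\operatorname{score}(G)=\sum_{u\in X}f(U(u))-2\Delta^{\rho+1}\operatorname{pen}(G).$$
This is a rational linear combination of path counts. We claim that
$$\sup_G\frac{\operatorname{score}(G)}{|V(G)|}=\frac{\operatorname{val}(f)}{|V(G_0)|}.\tag{3}$$

Every finite $F$-set gives a finite cover of $X_0$. Filling in its registers truthfully leaves no defects, which proves the lower bound in (3).

For the upper bound, call $u\in X$ *clean* if $B(u,\rho)$ contains no defect. The number $\nu$ of other nodes of $X$ is at most $\Delta^{\rho+1}\operatorname{pen}(G)$. The lifts of $q_i$ that avoid defects define a partial bijection of $X$. Extend it to a permutation for each $i$, making $X$ an $F$-set. At a clean node, the chosen homotopies show that $U(u)=\{\omega\in K:u\omega=u\}$. Therefore
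$$\sum_{u\in X}f(U(u))\le\operatorname{val}(f)|X|+\nu.$$
The lifts of the spanning tree at distinct clean nodes are disjoint, so $|X|\le|V(G)|/|V(G_0)|+\nu$. Since $\operatorname{val}(f)\le1$, the penalty absorbs both error terms. This proves (3).

Multiply the score by an integer that clears all denominators and exceeds $|V(G_0)|/\varepsilon$. Approximating the resulting supremum to within 1 would approximate $\operatorname{val}(f)$ to within $\varepsilon$, contrary to Fact 4. A computable bound as in (b) would give such an approximation by enumeration. ∎

### E.4. Proof of Corollary 1

Put $k=2r+1$. A faithful cover is an isomorphism on every ball of radius $r$. Indeed, an identification of two nodes, or an extra edge in the image, would give a closed walk of length at most $2r+1$ with a non-closed lift. The indicator vector of the isomorphism type of $B(u,r)$ is therefore a $k$-local feature map. Parts (a) and (b) give a computable bound when $(2r-1)(\Delta-2)\le4$.

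Otherwise, note that $B(u,r)$ determines whether $u$ is a defect, since it contains every closed walk of length at most $k$ from $u$. The argument of Section E.3 remains valid with the number of defects in place of $\operatorname{pen}$. The normalized score is then linear in the distribution of $r$-balls, so no computable bound exists. ∎
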